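\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Convex relaxations for tensor decomposition\\ with arbitrary penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Parafac models in which each factor is confined to a prescribed set, such as a generalized lasso ball. To any such set we attach a number that measures the difficulty of a testing problem for a single vector. For arbitrary sets, we prove that a semidefinite program of polynomial size bounds the penalized rank-1 objective of a Gaussian tensor by the product of these numbers, up to a factor $n^{\varepsilon}$ and an additive single-mode term. Whenever the product dominates, this matches a lower bound for low-degree polynomials, so certification is no harder than detecting an additive spike. Projection onto the relaxation estimates tensors with any number of factors, with no incoherence condition or initialization, and its risk has a matching low-degree lower bound. In general the program requires preprocessing that depends only on the penalties. For the lasso, the fused lasso and trend filtering we construct it in polynomial time and compute the exponents.
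\end{abstract}

\section{Introduction}

\subsection{Many structured factors in multiway arrays}

Penalized tensor decompositions describe a data array by latent factors that are sparse, piecewise constant or smooth. Suppose that we observe an array of fixed order $p\ge 2$,
\begin{equation}\label{model}
Y=X+Z,\qquad X=\sum_{j=1}^J d_j\,u_{1j}\circ\cdots\circ u_{pj},\qquad u_{ij}\in K_i,
\end{equation}
where $Z$ has independent $N(0,1)$ entries. \citet{mps} proposed the generalized lasso sets
\begin{equation}\label{genlasso}
K_i=\{u:\ \|u\|_2\le 1,\ \|D_iu\|_1\le c_i\}
\end{equation}
and fitted the model by block coordinate descent. Their convergence theorem concerns one factor and a starting point near the truth. For several factors, they bound the error of one update in terms of the errors in all the other factors.

This leaves open what an efficient method can achieve in the full model, where the factors may be numerous and strongly correlated, and how the answer depends on the penalties. We address the question for arbitrary sets $K_i$, convex or not. We define a number $\rho(K)$ that involves only one mode, and show that the relevant quantity is
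\[
\tau=\rho(K_1)\,\rho(K_2)\cdots\rho(K_p).
\]
Suppose that no single mode dominates, in the sense of (\ref{balance}) below, and ignore factors $n^\varepsilon$. Then a polynomial-size semidefinite program certifies that no structured rank-1 tensor has inner product above $\tau$ with $Z$. The same program estimates $X$ with squared error $\tau\sum_j|d_j|$. Low-degree polynomials cannot improve on the certificate, or on the oracle inequality behind the error bound.

Two obstacles must be overcome. First, a general set has no coordinates to threshold and no preferred subspace. We show that it can nevertheless be represented by a polynomial-size family of matrices, with almost no loss in $\rho(K)$. Second, such families cannot be combined across modes by a single spectral bound, because each mixes sparse and dense behavior at many scales. We combine them by an induction that removes one scale at a time.

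\subsection{Relation to previous work}

The formulation (\ref{genlasso}) builds on \citet{witten} and \citet{allen}. Guarantees for alternating updates with several factors, such as those of \citet{agj} and \citet{sun}, assume incoherence. \citet{wang} ask whether the algorithms and barriers of sparse PCA carry over to other structures, and give matching results for two examples.

The risk of projection onto a convex relaxation is controlled by its Gaussian width \citep{cj}. The difficulty is to find a relaxation of small width, and sums of separate penalties are known to be inadequate \citep{mu}. Without structure, sum-of-squares relaxations reach $n^{p/4}$ \citep{hss,bm}. For $s$-sparse factors with $s\le\sqrt n$, the threshold is $s^{p/2}$ \citep{choo}. Both exponents are cases of our product formula. We know of no earlier result of this kind for general sets.

Lower bounds for certification come from \emph{quiet planting}, which hides a large objective value in data that look like noise \citep{bkw}. \citet{kvwx} prove by duality that some planting is always optimal against low-degree polynomials. They also show that for graph coloring the natural planting is suboptimal by a polynomial factor. We identify an optimal planting for every balanced product of sets, and match it with a convex relaxation. The passage from semidefinite or spectral methods to low-degree polynomials is studied by \citet{hkprss} and \citet{bw}. Theorem~\ref{thm:cover} goes in the opposite direction.

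Several tools are borrowed. The quantity $\|\sum_jU_j\otimes U_j\|^{1/2}$ is the operator Hilbert space norm of \citet{pisier}. Lemma~\ref{lem:split} is a Schur-test version of his observation that this norm interpolates between row and column norms. The iterated Khintchine inequality is due to \citet{hp}, and we use the form in \citet{blnv}. The lower bounds apply formulas of \citet{kwb} and \citet{sw}. The new ingredients are Theorem~\ref{thm:cover} and the induction in Lemma~\ref{lem:main}.

\subsection{Basic definitions}

Every mode has length at most $n$, where $n\ge2$. We write $\circ$ for outer products and $\otimes$ for Kronecker products. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. A \emph{constraint set} is a compact set $K=-K$ that lies in the unit ball and contains a unit vector. Its support function is $h_K(x)=\max_{u\in K}\ip ux$. Constants $C$ may change from line to line and never depend on $n$.

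\subsection{Outline}

Section 2 states the problems and defines $\rho(K)$. Section 3 constructs the relaxation and gives the upper bounds. Section 4 gives the lower bounds. Section 5 treats specific penalties, and Section 6 discusses limitations. The proofs are in the appendix.

\section{Penalized decompositions of unrestricted rank}

Given constraint sets $K_1,\dots,K_p$, put
\[
\A=\{u_1\circ\cdots\circ u_p:\ u_i\in K_i\},\qquad \|Y\|_\A=\max_{W\in\A}\ip YW .
\]
For the sets (\ref{genlasso}), $\|Y\|_\A$ is the optimal value of the constrained rank-1 problem of \citet{mps}. The \emph{certification} problem asks for a tractable function that is at least $\|Y\|_\A$ for every $Y$ and is small when $Y=Z$.

For estimation we use the class $\Theta(\Lambda)=\Lambda\operatorname{conv}\A$. It consists of the signals in (\ref{model}) with $\sum_j|d_j|\le\Lambda$ and $J$ unrestricted. Some bound on the weights is needed, since every vector satisfies (\ref{genlasso}) after rescaling. To allow for misspecification, we measure an estimator at an arbitrary mean $X$ by its excess risk
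\[
\mathcal E_\Lambda(\hat X,X)=\E\|\hat X-X\|_F^2-\min_{X'\in\Theta(\Lambda)}\|X'-X\|_F^2 .
\]

We now define the single-mode quantities. Fix an even $t\ge2$. A pair $(L,\theta)$ of positive numbers is \emph{$t$-admissible} for $K$ if there is a finitely supported random unit vector $v$ such that
\[
h_K(v)\ge L\ \text{ almost surely},\qquad \E\ip v{v'}^t\le\theta^t,
\]
where $v'$ is an independent copy. Taking suprema over admissible pairs, set
\begin{equation}\label{rho}
\rho_t(K)=\sup\frac{L}{\sqrt\theta},\qquad \sigma_t(K)=\sup\frac{L}{\theta}.
\end{equation}
A mean vector of order $\theta^{-1/2}v$ is hidden from tests of degree $t$ in Gaussian noise. Thus $\rho_t(K)$ measures how strongly a hidden mean can correlate with $K$. Since $\theta^2\ge\E\ip v{v'}^2\ge1/n$, we have
\begin{equation}\label{basic}
1\le\rho_t(K)\le n^{1/4},\qquad 1\le\sigma_t(K)\le n^{1/4}\rho_t(K).
\end{equation}

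\section{Solution algorithms}

\subsection{Spectral covers of one mode}

Let $U_1,U_2,\dots$ be symmetric $N\times N$ matrices, one for each coordinate, and write $U(x)=\sum_jx_jU_j$. For $\rho,\sigma\ge1$, we call them a \emph{$(\rho,\sigma)$-cover} of $K$ of size $N$ if
\[
h_K(x)\le\|U(x)\|\ \text{ for all }x,\qquad
\Big\|\sum_jU_j\otimes U_j\Big\|\le\rho^2,\qquad
\Big\|\sum_jU_j^2\Big\|\le\sigma^2 .
\]
Covers of polynomial size and tests of constant degree turn out to have the same exponent.

\begin{theorem}\label{thm:cover}
For every even $t\ge2$ and $\varepsilon>0$ there is $\gamma=\gamma(t,\varepsilon)$ such that every constraint set $K$ has a $\big(24n^\varepsilon\rho_t(K),\,16\sigma_t(K)\big)$-cover of size at most $n^\gamma$. Conversely, if $K$ has a $(\rho,\sigma)$-cover of size $N$, then $\rho_t(K)\le N^{1/t}\rho$.
\end{theorem}

The cover depends only on $K$, so it is built once, before any data are seen. We do not claim that it can be found efficiently for every $K$.

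\subsection{The semidefinite relaxation}

By duality between the operator and nuclear norms, each $u\in K$ can be written as $u_j=\tr(U_j\Psi'\Psi^T)$ with $\|\Psi\|_F,\|\Psi'\|_F\le1$. Replace $U_j$ by $U_j\otimes I_N$ and append a zero row and column. This leaves $\rho$ and $\sigma$ unchanged, and now $u_j=\psi^TU_j\psi'$ for some unit vectors $\psi,\psi'$.

Let $U^{(i)}$ be such a cover of $K_i$. Consider the following quadratic equations in vectors $u_i,\psi_i,\psi_i'$ and scalars $s_i$:
\begin{equation}\label{system}
(u_i)_j=\psi_i^TU^{(i)}_j\psi_i',\qquad \|\psi_i\|^2=\|\psi_i'\|^2=1,\qquad \|u_i\|^2+s_i^2=1 .
\end{equation}
Let $\Delta\ge p$ be even. A \emph{pseudo-expectation} of degree $\Delta$ is a linear functional $\tilde\E$ on polynomials of degree at most $\Delta$ that satisfies $\tilde\E1=1$, is nonnegative on squares, and vanishes on polynomial multiples of the equations. Define
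\[
\mathcal C_\Delta=\big\{\tilde\E[u_1\circ\cdots\circ u_p]:\ \tilde\E\text{ has degree }\Delta\big\},\qquad
\omega_\Delta=\E\max_{W\in\mathcal C_\Delta}\ip ZW .
\]
The set $\mathcal C_\Delta$ is compact and convex, and it contains $\A$. For constant $\Delta$ and covers of polynomial size, it is described by a semidefinite program of polynomial size. Our main result bounds its width.

\begin{theorem}\label{thm:main}
For all $p$, $\gamma$ and $\varepsilon>0$ there are constants $\Delta$ and $C$ with the following property. If $\mathcal C_\Delta$ is built from $(\rho_i,\sigma_i)$-covers of size at most $n^\gamma$, then
\[
\omega_\Delta\le C\,n^\varepsilon\Big(\prod_{i=1}^p\rho_i+\max_i\sigma_i\Big).
\]
\end{theorem}

\subsection{A toy example}\label{sec:toy}

The unit ball of $\R^m$ has the $(m^{1/4},m^{1/2})$-cover
\[
U(x)=\begin{pmatrix}0&x^T\\ x&0\end{pmatrix}.
\]
If $h_K(x)\le\max_l|\ip{w_l}x|$ with all $\|w_l\|\le r$, then $\operatorname{diag}(\ip{w_l}x)$ is an $(r,r)$-cover. In particular, the set $\{\|v\|\le1,\ \|v\|_1\le\sqrt s\}$ has a $(\sqrt s,\sqrt s)$-cover $V$.

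Now take $p=2$, with these two sets. The obvious certificate $\|\sum_{jl}Z_{jl}U_j\otimes V_l\|$ is at least of order $\sqrt{ms}$. Squaring and centering does better. For $m\ge\log n$, with high probability,
\[
\|Zv\|^2=m\|v\|^2+v^T(Z^TZ-mI)v\le m+Cs\sqrt{m\log n}.
\]
This gives the value $\sqrt m+m^{1/4}\sqrt s$ of Theorem~\ref{thm:main}, up to a logarithm. The additive term $\sqrt m$ is necessary, since a fixed unit vector $v$ already attains it.

A general cover contains both types of behavior, and every type in between. Its components can also have large norms that cancel. The proof therefore squares and centers repeatedly, once for each scale.

\subsection{Multiple factors}

Our estimator is the projection
\[
\hat X=\operatorname*{arg\,min}_{W\in\Lambda\mathcal C_\Delta}\|Y-W\|_F^2 .
\]

\begin{corollary}\label{cor:risk}
For every $X$ and $\Lambda>0$, we have $\mathcal E_\Lambda(\hat X,X)\le2\Lambda\omega_\Delta$. Moreover, for arbitrary constraint sets, even $t$ and $\varepsilon>0$, there is a relaxation of size at most $n^C$ with
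\[
\omega_\Delta\le C\,n^\varepsilon\Big(\prod_{i=1}^p\rho_t(K_i)+\max_i\sigma_t(K_i)\Big),
\]
where $C$ depends only on $p$, $t$ and $\varepsilon$.
\end{corollary}

The bound does not involve the number of factors, the angles between them, or gaps between their weights.

\section{Optimality analysis}

We now show that the product is also a barrier for low-degree polynomials. The next theorem holds for every $t$, including $t$ that grows with $n$.

\begin{theorem}\label{thm:lower}
Let $(L_i,\theta_i)$ be $t$-admissible for $K_i$, and put $\tau=\frac1{2t}\prod_iL_i/\sqrt{\theta_i}$.
\begin{enumerate}
\item[(i)] There is a random rank-1 tensor $X$, independent of $Z$, such that $Y=X+Z$ satisfies $\mathrm P(\|Y\|_\A\le\tau/2)\le e^{-\tau^2/8}$, while every polynomial $f$ of degree at most $t$ satisfies
\[
|\E f(Y)-\E f(Z)|\le t^{-1}\sqrt{\operatorname{Var}f(Z)} .
\]
\item[(ii)] Let $\Lambda=J\tau$ for an integer $1\le J\le\tau^2$. If the entries of $\tilde X$ are polynomials in $Y$ of degree less than $t$, then some $X$ of rank at most $J$ has
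\[
\mathcal E_\Lambda(\tilde X,X)\ge\tfrac23\,\Lambda\tau .
\]
If all $L_i=1$, then $X$ can be taken in $\Theta(\Lambda)$.
\end{enumerate}
\end{theorem}

By (\ref{rho}), $\tau$ can be brought arbitrarily close to $\prod_i\rho_t(K_i)/(2t)$. Fix $t$, and call the problem \emph{balanced} if there are covers of polynomial size with
\begin{equation}\label{balance}
\rho_i\le Cn^{\varepsilon}\rho_t(K_i),\qquad \sigma_i\le Cn^{\varepsilon}\prod_j\rho_t(K_j)\qquad\text{for all }i .
\end{equation}
For a balanced problem, the upper and lower bounds agree up to $n^{O(\varepsilon)}$. They equal $\prod_i\rho_t(K_i)$ for certification, and $\Lambda\prod_i\rho_t(K_i)$ for estimation in the range of part (ii). In particular, no planting can hide a polynomially larger objective value from the relaxation than an additive spike hides from tests of degree $t$.

The first requirement in (\ref{balance}) can always be met, by Theorem~\ref{thm:cover}. By (\ref{basic}), the second then holds whenever $\prod_{j\ne i}\rho_t(K_j)\ge n^{1/4}$ for all $i$. So $p$ copies of \emph{any} set with $\rho_t(K)\ge n^\alpha$ are balanced once $p\ge1+1/(4\alpha)$. For the penalties of Section 5, any $p\ge2$ suffices.

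Certification is also settled when the first mode has length $n$ and is unpenalized, with no condition on the other sets. Up to $n^\varepsilon$, the threshold is
\[
\sqrt n+n^{1/4}\prod_{i\ge2}\rho_t(K_i).
\]
The upper bound follows from Corollary~\ref{cor:risk} and (\ref{basic}). For the lower bound, $\E\|Z\|_\A$ is at least of order $\sqrt n$, and normalized random sign vectors show that $(1,\sqrt{t/n})$ is admissible for the ball.

\section{Examples}

Let $D^{(k+1)}$ be the difference matrix of order $k+1$ on $\R^n$. The case $k=0$ is the fused lasso, and $k\ge1$ is trend filtering. Write $B=c\,n^{k+1/2}$, which is the budget $c$ expressed on the scale of functions on $[0,1]$.

\begin{proposition}\label{prop:tf}
Let $K=\{u\in\R^n:\|u\|\le1,\ \|D^{(k+1)}u\|_1\le c\}$ and
\[
r=\min\big\{\max(B,1)^{1/(4k+3)},\ n^{1/4}\big\}.
\]
Then $K$ has a $(Cr,Cr^2)$-cover of size $O(n)$ that is computable in polynomial time. Also, $(1,Ct/r^2)$ is $t$-admissible for every even $t$. Here $C$ depends only on $k$. The same holds for the lasso, where $D=I$ and $c\ge1$, with $r=\min(c,n^{1/4})$.
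\end{proposition}

The modes may have different lengths, orders and budgets. Suppose that no $r_i$ exceeds the product of the others. Then $\hat X$ solves an explicit semidefinite program and has risk at most $Cn^\varepsilon\Lambda\prod_ir_i$ on $\Theta(\Lambda)$. The matching lower bound uses signals inside $\Theta(\Lambda)$, and it holds for all degrees $n^{o(1)}$.

Without computational limits one can project onto $\Theta(\Lambda)$ itself, with risk at most $2\Lambda\,\E\|Z\|_\A$. Table~\ref{tab} compares the two rates for three equal modes, and shows a polynomial gap in every row. For the fused lasso a gap appears already for matrices, which is the setting of \citet{witten}. There the two rates are $B^{2/3}$ and $B^{1/2}$.

\begin{table}[h]
\centering
\caption{Risk divided by $\Lambda$ for $p=3$, up to $n^\varepsilon$. The third column is tight for low-degree estimators in the range of Theorem~\ref{thm:lower}. The last column is an upper bound.}\label{tab}
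\medskip
\begin{tabular}{llll}
\toprule
Penalty & Range & Relaxation & Exact projection\\
\midrule
None & & $n^{3/4}$ & $n^{1/2}$\\
Lasso & $1\le c\le n^{1/4}$ & $c^3$ & $c$\\
Fused lasso & $1\le B\le n^{3/4}$ & $B$ & $B^{1/2}$\\
Trend filtering & $1\le B\le n^{k+3/4}$ & $B^{3/(4k+3)}$ & $B^{1/(2k+2)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

For balanced problems, the price of efficient computation in a penalized decomposition can be calculated one mode at a time. The calculation does not use convexity of the penalty, so it also covers the non-convex penalties that \citet{mps} left for future work.

The results have several limitations. The lower bounds concern low-degree polynomials and are not unconditional hardness statements. For a general set we prove that a small relaxation exists, but not that it can be constructed quickly. The degree $\Delta$ grows rapidly as $\varepsilon$ decreases, so the method is not yet practical. The estimator returns the mean tensor and not its individual factors, which need not be identifiable under our assumptions. Finally, when (\ref{balance}) fails, both bounds remain valid but need not match. We leave the threshold in that regime open.

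\appendix
\section{Proof of technical results}

\subsection{Proof of Theorem \ref{thm:cover}}

We call $\|\sum_jU_j\otimes U_j\|^{1/2}$ and $\|\sum_jU_j^2\|^{1/2}$ the \emph{parameters} of a family $U$ of symmetric matrices. For even $q$, let $A_U$ be the tensor with entries $\tr(U_{j_1}\cdots U_{j_q})$. For two families,
\[
\ip{A_U}{A_V}=\tr\Big(\sum_jU_j\otimes V_j\Big)^q .
\]
Applying Cauchy--Schwarz and letting $q\to\infty$ gives
\[
\Big\|\sum_jU_j\otimes V_j\Big\|^2\le\Big\|\sum_jU_j\otimes U_j\Big\|\,\Big\|\sum_jV_j\otimes V_j\Big\|.
\]
Hence each parameter of a direct sum is the maximum of that parameter over the summands.

The converse statement follows by taking $q=t$. For an admissible pair,
\[
L^t\le\E\tr U(v)^t=\ip{A_U}{\E v^{\circ t}}\le N\rho^t\,\theta^{t/2}.
\]

We turn to the construction, and may assume $\varepsilon\le1$. Define $k_0=t$ and $k_{j+1}=2\lceil4k_j/\varepsilon\rceil$, and let $k_*=k_{\lceil1/\varepsilon\rceil}$.

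\medskip\noindent\emph{Claim.} Let $S$ be a finite nonempty set of unit vectors on which $h_K\ge L$. There is a family $V$ of size at most $n^{k_*}$, with parameters at most $12n^\varepsilon\rho_t(K)$ and $8\sigma_t(K)$, such that $\|V(v)\|\ge2L$ for at least a fraction $n^{-k_*}/2$ of the $v\in S$.

\medskip
To prove this, let $w,w'$ be independent and uniform on $S$, and put $\theta_k=(\E\ip w{w'}^k)^{1/k}$ for even $k$. These numbers are nondecreasing and lie in $[n^{-1/2},1]$. So there is $j<\lceil1/\varepsilon\rceil$ such that $k=k_j$ and $T=k_{j+1}$ satisfy $\theta_T\le n^\varepsilon\theta_k$. Write $\theta=\theta_k$. The pair $(L,\theta)$ is $t$-admissible.

Let the vector $f(w)$ list an orthonormal basis, for the law of $w$, of the polynomials of degree at most $k/2$. Its length is at most $n^k$. Let $\chi(w)$ be the indicator of $\|f(w)\|^2\le4n^{2k}$. By Markov's inequality, $\mathrm P(\chi=0)\le n^{-k}/4\le\theta^k/4$. Define
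\[
V^0_j=\E\big[\chi(w)\,w_j\,f(w)f(w)^T\big].
\]
This is a compression of the operator of multiplication by $\chi w_j$. Since $\|w\|=1$, it follows that $\|\sum_j(V_j^0)^2\|\le1$.

For the other parameter, take matrices $Q,Q'$ of Frobenius norm one. Writing $f'=f(w')$ and $\chi'=\chi(w')$, we have
\[
\sum_j\tr\big(Q'^TV^0_jQV^0_j\big)=\E\big[\chi\chi'\,\ip w{w'}\,(f^TQf')\,(f^TQ'f')\big].
\]
Both $f^TQf'$ and $f^TQ'f'$ have second moment one. So the event $|\ip w{w'}|\le n^{2\varepsilon}\theta$ contributes at most $n^{2\varepsilon}\theta$. Its complement has probability at most $n^{-\varepsilon T}\le n^{-8k}$, and the integrand is bounded by $16n^{4k}$. The complement therefore contributes at most $16n^{-4k}\le\theta$. Thus $\|\sum_jV^0_j\otimes V^0_j\|\le2n^{2\varepsilon}\theta$.

Next put $m(v)=\E\ip wv^k$. This is at most one and has mean $\theta^k$ on $S$. Hence $m(v)\ge\theta^k/2$ for at least a fraction $\theta^k/2$ of $S$. For such $v$, evaluate $V^0(v)$ between the polynomials $\ip wv^{k/2}$ and $\ip wv^{k/2-1}$. The value is $\E[\chi\ip wv^k]\ge m(v)/2$, and the product of their norms is at most $m(v)^{1-1/k}$. Therefore $\|V^0(v)\|\ge m(v)^{1/k}/2\ge\theta/4$.

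The family $V=(8L/\theta)V^0$ has parameters at most $8\sqrt2\,n^\varepsilon L/\sqrt\theta$ and $8L/\theta$. This proves the claim.

\medskip
Let $\mathcal N$ be a $1/(9n)$-net of the unit sphere with $|\mathcal N|\le(19n)^n$. For each $L\in\{1/2,1/4,\dots\}$ with $L\ge n^{-1/2}/2$, apply the claim to $\{v\in\mathcal N:L<h_K(v)\le2L\}$. Delete the points where $\|V(v)\|\ge2L$, and repeat. No points remain after $2n^{k_*}\log|\mathcal N|+1$ rounds.

Let $U$ be the direct sum of all these families, together with $n^{-1/2}$ times the cover of the ball from Section~\ref{sec:toy}. It has polynomial size, and its parameters obey the bounds in the claim. It satisfies $\|U(v)\|\ge h_K(v)$ on $\mathcal N$, and $\|U(v)\|\ge n^{-1/2}$ on the sphere. The function $h_K$ is $1$-Lipschitz, and $\|U(\cdot)\|$ is Lipschitz with constant $8\sigma_t(K)\le8\sqrt n$. So for every unit vector $v$,
\[
h_K(v)\le\|U(v)\|+\frac{1+8\sqrt n}{9n}\le2\|U(v)\|.
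\]
Hence $2U$ is the required cover. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Put $R=n^{\varepsilon/(2p)}$. A \emph{scale} is a number $R^\ell$ with $\ell$ a nonnegative integer. Throughout this proof, degrees, tensor orders, numbers of summands and the exponents $\ell$ are bounded by constants, and all dimensions are at most $n^C$. The constants in each conclusion depend only on these bounds and on the constants in its hypotheses.

\paragraph{Sums of squares.}
Write $f\preceq g$ if $g-f$ is a sum of squares plus a polynomial combination of the equations (\ref{system}), with all terms of bounded degree. Let $\nu(f)$ be the infimum of the numbers $b\ge0$ for which $-b\preceq f\preceq b$ holds with terms of degree at most $\Delta$. This is a seminorm, and $|\tilde\E f|\le\nu(f)$ for every pseudo-expectation of degree $\Delta$. We use the rules
\begin{equation}\label{rules}
\nu(fg)\le\nu(f)\nu(g),\qquad\qquad f^2\preceq g\ \Longrightarrow\ \nu(f)^2\le\nu(g).
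\end{equation}
They follow from the identities
\[
2(bb'\mp fg)=(b-f)(b'\pm g)+(b+f)(b'\mp g),\qquad 2b(b\mp f)=(b\mp f)^2+b^2-f^2 .
\]
Each use of (\ref{rules}) may require a larger constant $\Delta$ on the left side. This will happen a bounded number of times, independently of the coefficients of the polynomials, so we omit $\Delta$ from the notation.

For vectors of polynomials we have $\ip xy^2\preceq\|x\|^2\|y\|^2$, and $\|Qx\|^2\preceq\|Q\|^2\|x\|^2$ for a constant matrix $Q$. Inequalities of the form $0\preceq f\preceq g$ can be multiplied. A vector $\xi$ of polynomials is a \emph{unit vector} if $\|\xi\|^2=1$ modulo (\ref{system}). Kronecker products of unit vectors are unit vectors.

Let $\xi,\xi'$ be unit vectors, let $Q$ be a matrix of polynomials, and let $q\ge2$ be a power of two. Repeated Cauchy--Schwarz gives
\[
(\xi^TQ\xi')^{2q}\preceq\xi^T(QQ^T)^q\xi\preceq\tr(QQ^T)^q .
\]
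By (\ref{rules}),
\begin{equation}\label{trace}
\nu(\xi^TQ\xi')^{2q}\le\nu\big(\tr(QQ^T)^q\big).
\end{equation}

\paragraph{Flattenings.}
Let $M=(M_{i_1\dots i_k})$ be an array of matrices of a common size, and write
\[
M(x_1,\dots,x_k)=\sum_{i_1,\dots,i_k}M_{i_1\dots i_k}\,(x_1)_{i_1}\cdots(x_k)_{i_k}.
\]
For $e\in\{\pm1\}^k$, arrange the array as a block matrix in which $i_a$ labels rows if $e_a=1$ and columns if $e_a=-1$. Denote the operator norm of this flattening by $\|M\|_e$. For $k=1$,
\[
\|V\|_{1}^2=\Big\|\sum_jV_j^TV_j\Big\|,\qquad \|V\|_{-1}^2=\Big\|\sum_jV_jV_j^T\Big\|.
\]
Transposing every matrix of the array replaces $e$ by $-e$.

Let $g_1,\dots,g_k$ be independent standard Gaussian vectors. When all dimensions are at most $n^C$, the iterated Khintchine inequality \citep[Theorem 2.4]{blnv} states that
\begin{equation}\label{nck}
\E\|M(g_1,\dots,g_k)\|\le C(\log n)^{k/2}\max_e\|M\|_e .
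\end{equation}

We call $M$ \emph{$(b,\lambda)$-flat} if there is $o\in\{\pm1\}^k$ such that
\[
\|M\|_e\le b\,\lambda^{-\ip oe}\qquad\text{for all }e .
\]
If the matrices are $1\times1$, then $\|M\|_e=\|M\|_{-e}\le b\lambda^{-|\ip oe|}$. So a scalar array that is $(b,\lambda)$-flat is also $(b,\mu)$-flat for $1\le\mu\le\lambda$.

\paragraph{Pieces.}
Let $\mu$ be a scale. A vector $y$ of polynomials is a \emph{piece of type $(\tau,\mu)$} if $y_j=\xi^TV_j\xi'$, where $\xi,\xi'$ are unit vectors and the constant matrices $V_j$ satisfy $\|V\|_e\le\tau\mu^e$ for $e=\pm1$. We refer to $\mu$ as the scale of the piece. By Cauchy--Schwarz,
\begin{equation}\label{piecenorm}
\|y\|^2\preceq\sum_j\|V_j^T\xi\|^2\preceq(\tau/\mu)^2 .
\end{equation}
If $y,y'$ have types $(\tau,\mu)$ and $(\tau',\mu')$ with $\mu\ge\mu'$, then the matrices $V_j\otimes(V'_{l})^T$ show that $y\otimes y'$ has type $(\tau\tau',\mu/\mu')$. Thus products do not increase the largest scale.

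\begin{lemma}\label{lem:split}
Let $\bar\rho_i=\sqrt2R\rho_i$. Modulo (\ref{system}), $u_i$ is a sum of boundedly many pieces, each of a type $(\bar\rho_i,\lambda)$ with $\bar\rho_i\lambda\le\bar\rho_i+R\sigma_i$.
\end{lemma}

\begin{proof}
Drop the index $i$, and let $N$ be the size of the cover. The map $\Phi(Q)=\sum_jU_jQU_j$ preserves the semidefinite order, and it has norm at most $\rho^2$ with respect to $\|\cdot\|_F$. Hence $P=\sum_{l\ge0}(2\rho^2)^{-l}\Phi^l(I)$ satisfies, in the semidefinite order,
\[
I\le P\le2\sqrt N\,I,\qquad \Phi(P)\le2\rho^2P .
\]
Let $\Pi_\alpha$ be the spectral projection of $P$ for $[R^{2\alpha},R^{2\alpha+2})$. It is nonzero only for integers $0\le\alpha\le C$. So $u$ is the sum of the boundedly many vectors $(\psi^TV_j\psi')_j$ with $V_j=\Pi_\alpha U_j\Pi_{\alpha'}$. For these,
\[
\sum_jV_jV_j^T=\Pi_\alpha\Phi(\Pi_{\alpha'})\Pi_\alpha\le2\rho^2R^{-2\alpha'}\,\Pi_\alpha P\Pi_\alpha\le\bar\rho^2R^{2(\alpha-\alpha')}I .
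\]
Thus $\|V\|_{-1}\le\bar\rho R^{\alpha-\alpha'}$, and symmetrically $\|V\|_1\le\bar\rho R^{\alpha'-\alpha}$. Both norms are also at most $\sigma$, because $\Phi(I)\le\sigma^2I$.

Let $\lambda_*$ be the least scale with $\bar\rho\lambda_*\ge\sigma$. After transposing if $\alpha>\alpha'$, the vector is a piece of type $(\bar\rho,\min\{R^{|\alpha-\alpha'|},\lambda_*\})$. Finally, $\bar\rho\lambda_*\le\max(\bar\rho,R\sigma)$.
\end{proof}

A \emph{$(\tau,\lambda)$-vector} is a sum $v$ of boundedly many pieces of types $(\tau,\mu)$ with $\mu\le\lambda$, such that
\[
\|v\|^2\preceq C(\tau/\lambda)^2 .
\]
The norm bound is required only of the sum. The following lemma is the main step.

\begin{lemma}\label{lem:main}
Let $\lambda=R^\ell$, and let $M$ be a deterministic $(b,\lambda)$-flat array of order $k\ge0$. Let $\xi,\xi'$ be unit vectors, let $v_1,\dots,v_k$ be $(\tau,\lambda)$-vectors, and let $Z_1,\dots,Z_k$ be independent standard Gaussian matrices of compatible sizes. For every $\eta>0$ there are constants $\Delta$ and $C$ such that
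\[
\E\,\nu\big(\xi^TM(Z_1v_1,\dots,Z_kv_k)\,\xi'\big)\le C\,n^\eta\,b\,\tau^k .
\]
\end{lemma}

\begin{proof}
We use induction on $\ell$, for all $k$ simultaneously.

\medskip\noindent\emph{Step 1: absorbing the largest scale.}
Let $v_a^0$ be $v_a$ minus its pieces of scale $\lambda$. By (\ref{piecenorm}),
\begin{equation}\label{lownorm}
\|v_a^0\|^2\preceq C(\tau/\lambda)^2 .
\end{equation}
If $\ell=0$, then $v_a^0=0$. Otherwise $v_a^0$ is a $(\tau,\lambda/R)$-vector.

By multilinearity, it suffices to bound one term $f$ of the following form. The index set $\{1,\dots,k\}$ is partitioned into $G$ and $H$. For $a\in G$, the vector $v_a$ is replaced by one piece of scale $\lambda$, with matrices $V_{a,j}$. For $a\in H$, it is replaced by $v_a^0$.

Let $o$ be the sign vector of $M$. Transposing where necessary, we arrange that $\|V_a\|_e\le\tau\lambda^{o_ae}$ for $a\in G$. Then $f=\zeta^T\tilde M\big((Z_av_a^0)_{a\in H}\big)\zeta'$, where $\zeta,\zeta'$ are unit vectors and
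\[
\tilde M_{(i_a)_{a\in H}}=\sum_{(i_a,j_a)_{a\in G}}\ \prod_{a\in G}(Z_a)_{i_aj_a}\ \ M_{i_1\dots i_k}\otimes\bigotimes_{a\in G}V_{a,j_a}.
\]
Fix $e\in\{\pm1\}^H$, and apply (\ref{nck}) to the corresponding flattening of $\tilde M$. The Gaussian vectors are the $Z_a$ for $a\in G$, indexed by the pairs $(i_a,j_a)$. For $e'\in\{\pm1\}^G$, the flattening of the coefficient array is a Kronecker product, with norm
\[
\|M\|_{(e,e')}\prod_{a\in G}\|V_a\|_{e'_a}\le b\,\lambda^{-\ip{o_H}e-\ip{o_G}{e'}}\,\tau^{|G|}\lambda^{\ip{o_G}{e'}}=b\,\tau^{|G|}\lambda^{-\ip{o_H}e}.
\]
Consequently $\beta=\max_e\lambda^{\ip{o_H}e}\|\tilde M\|_e$ satisfies
\begin{equation}\label{beta}
\E\beta\le C(\log n)^{k/2}\,b\,\tau^{|G|}.
\end{equation}
If $H$ is empty, then $\nu(f)\le\beta$ and we are done. This covers the case $\ell=0$. From now on let $\ell\ge1$ and $H\neq\emptyset$, and condition on $(Z_a)_{a\in G}$. The array $\tilde M$ is then deterministic and $(\beta,\lambda)$-flat.

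\medskip\noindent\emph{Step 2: taking a power and centering.}
Let $Q=\tilde M\big((Z_av^0_a)_{a\in H}\big)$, and let $N\le n^C$ be its number of rows. Choose a constant power of two $q\ge2$ with $(n^\eta N)^{1/(2q)}\le n^{\eta/2}$. Put $F=\tr(QQ^T)^q$. Each of the $2q$ factors in $F$ is linear in each $Z_a$ with $a\in H$.

Recall Wick's formula. A product of standard Gaussian variables is a sum over the partial matchings of its factors. Each matched pair contributes its covariance, and the unmatched factors contribute their Wick (Hermite) product, denoted by colons. Here the covariance of $(Z_a)_{ij}$ and $(Z_a)_{i'j'}$ is $\delta_{ii'}\delta_{jj'}$. Summing $\delta_{jj'}$ against the two copies of $v_a^0$ gives $\|v_a^0\|^2$. We obtain the polynomial identity
\begin{equation}\label{wick}
F=\sum_{\pi}\ \prod_{a\in H}\|v_a^0\|^{2|\pi_a|}\ F_\pi,\qquad F_\pi=\ :\!A_\pi(\dots,Z_av_a^0,\dots)\!:\,.
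\end{equation}
In this sum $\pi=(\pi_a)_{a\in H}$, and $\pi_a$ is a partial matching of $\{1,\dots,2q\}$ with $|\pi_a|$ pairs. The scalar array $A_\pi$ is obtained from the array $\tr(\tilde M\tilde M^T\cdots\tilde M\tilde M^T)$ by equating and summing the matched indices. Write $m=\sum_a|\pi_a|$, so that $A_\pi$ has order $2q|H|-2m$.

\medskip\noindent\emph{Step 3: $A_\pi$ is $(N\beta^{2q}\lambda^{2m},\lambda)$-flat.}
Label the indices by $(l,a)$, where $l$ is the position of the factor. Fix signs $e$ for the unmatched indices. Make each matched index a column index in the earlier factor of its pair, and a row index in the later one.

Let $T_l$ be the resulting flattening of the $l$-th factor, tensored with identity matrices on the indices that cross position $l$. These are the unmatched row indices of later factors, the unmatched column indices of earlier factors, and the matched indices joining an earlier factor to a later one. The $e$-flattening of $A_\pi$ is the partial trace of $T_1\cdots T_{2q}$ over the row index of $Q$. Hence
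\[
\|A_\pi\|_e\le N\prod_l\|T_l\|.
\]
Put $o'_{(l,a)}=(-1)^{l+1}o_a$. The alternating sign accounts for the transposed factors. By the flatness of $\tilde M$, each $T_l$ contributes $\beta$ to this bound. Each unmatched index contributes $\lambda^{-o'_{(l,a)}e_{(l,a)}}$, and each of the $2m$ matched indices contributes at most $\lambda$. Therefore
\[
\|A_\pi\|_e\le N\beta^{2q}\lambda^{2m}\lambda^{-\ip{o'}e}.
\]
Since $A_\pi$ is scalar, it is also $(N\beta^{2q}\lambda^{2m},\lambda/R)$-flat.

\medskip\noindent\emph{Step 4: decoupling and induction.}
Suppose that $Z_a$ occurs $r\ge1$ times in $F_\pi$. Write $Z_a=r^{-1/2}\sum_{l=1}^rZ_a^{(l)}$, with independent standard Gaussian matrices $Z_a^{(l)}$. Given $Z_a$, these have mean $Z_a/\sqrt r$, and distinct copies have cross-covariance $-I/r$. So for any entries $\iota_1,\dots,\iota_r$,
\[
\E\Big[\prod_{l=1}^r(Z_a^{(l)})_{\iota_l}\ \Big|\ Z_a\Big]=r^{-r/2}:\!\prod_{l=1}^r(Z_a)_{\iota_l}\!:\,.
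\]
Thus $F_\pi$ is a bounded multiple of the conditional expectation of $A_\pi(\dots,Z_a^{(l)}v_a^0,\dots)$, in which every argument has its own independent matrix. Jensen's inequality and the induction hypothesis at scale $\lambda/R$ give
\[
\E\,\nu(F_\pi)\le Cn^\eta\,N\beta^{2q}\lambda^{2m}\,\tau^{2q|H|-2m}.
\]
By (\ref{lownorm}), the prefactor of $F_\pi$ in (\ref{wick}) has seminorm at most $C(\tau/\lambda)^{2m}$. The powers of $\lambda$ cancel, and summing over the boundedly many $\pi$ gives
\[
\E\,\nu(F)\le Cn^\eta N\beta^{2q}\tau^{2q|H|}.
\]
By (\ref{trace}) and Jensen's inequality, the conditional mean of $\nu(f)$ is at most $Cn^{\eta/2}\beta\tau^{|H|}$. Averaging over $(Z_a)_{a\in G}$ with (\ref{beta}) completes the induction.
\end{proof}

\paragraph{Conclusion.}
Expand $\ip Z{u_1\circ\cdots\circ u_p}$ into the pieces of Lemma~\ref{lem:split}. In each term, let $\lambda$ be the largest scale, let $i$ be the first mode that attains it, and let $y$ be the piece in that mode.

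The terms with a given pair $(i,y)$ add up to $y^TZ_{(i)}v$. Here $Z_{(i)}$ is the mode-$i$ unfolding of $Z$, and $v=\bigotimes_{j\ne i}\tilde u_j$. The vector $\tilde u_j$ is the sum of the pieces of $u_j$ of scale less than $\lambda$ if $j<i$, and of scale at most $\lambda$ if $j>i$.

Put $\tau=\lambda+\prod_{j\ne i}\bar\rho_j$. Since products do not increase the largest scale, $v$ is a sum of pieces of types $(\tau,\mu)$ with $\mu\le\lambda$. Also $\|u_j\|^2\preceq1$, and the pieces of $u_j-\tilde u_j$ have scale at least $\lambda$. Using (\ref{piecenorm}) and $\bar\rho_j,\lambda\ge1$, we get
\[
\|v\|^2\preceq C\prod_{j\ne i}(1+\bar\rho_j/\lambda)^2\le C(\tau/\lambda)^2 .
\]
So $v$ is a $(\tau,\lambda)$-vector.

Finally, $y^TZ_{(i)}v=\xi^TV(Z_{(i)}v)\xi'$, where the array $V$ of the piece $y$ is $(\bar\rho_i,\lambda)$-flat with $o=-1$. Lemma~\ref{lem:main} with $k=1$ and $\eta=\varepsilon/2$ gives
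\[
\E\,\nu(y^TZ_{(i)}v)\le Cn^{\varepsilon/2}\Big(\bar\rho_i\lambda+\prod_j\bar\rho_j\Big)\le Cn^{\varepsilon/2}R^p\Big(\sigma_i+\prod_j\rho_j\Big).
\]
There are boundedly many pairs $(i,y)$, and $R^p=n^{\varepsilon/2}$. Since $\omega_\Delta\le\E\,\nu(\ip Z{u_1\circ\cdots\circ u_p})$, the theorem follows. \qed

\subsection{Proof of Corollary \ref{cor:risk}}

Fix $X'\in\Theta(\Lambda)\subset\Lambda\mathcal C_\Delta$. The projection satisfies $\ip{Y-\hat X}{X'-\hat X}\le0$, which rearranges to
\[
\|\hat X-X\|_F^2+\|\hat X-X'\|_F^2\le\|X'-X\|_F^2+2\ip Z{\hat X-X'} .
\]
Taking expectations gives the first claim. For the second, apply Theorem~\ref{thm:cover} with $\varepsilon/(2p)$, and then Theorem~\ref{thm:main} with $\varepsilon/2$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Draw $v_1,\dots,v_p$ independently from the admissible laws, and choose $u_i=u_i(v_i)\in K_i$ with $\ip{u_i}{v_i}\ge L_i$. With an independent uniform sign $\zeta$, put
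\[
V=\zeta\,v_1\circ\cdots\circ v_p,\qquad W=\zeta\,u_1\circ\cdots\circ u_p\in\A,\qquad \theta=\prod_i\theta_i,\qquad d=\frac1{2t\sqrt\theta}.
\]
Then $d\ip VW\ge\tau$. For $k\le t$, H\"older's inequality gives
\begin{equation}\label{moments}
\|\E V^{\circ k}\|_F^2=\E\ip V{V'}^k\le\theta^k .
\end{equation}

For (i), take $X=dV$. Then $\|Y\|_\A\ge\tau+\ip ZW$, which gives the probability bound. By the Hermite expansion of the likelihood ratio \citep[Theorem 2.6]{kwb}, every $f$ of degree at most $t$ satisfies
\[
(\E f(Y)-\E f(Z))^2\le\operatorname{Var}f(Z)\sum_{k=1}^t\frac{d^{2k}\,\E\ip V{V'}^k}{k!}.
\]
By (\ref{moments}), the sum is at most $e^{1/(4t^2)}-1\le t^{-2}$.

For (ii), take independent copies $(V_j,W_j)$ for $j\le J$. Put $X=d\sum_jV_j$ and $X'=\tau\sum_jW_j\in\Theta(\Lambda)$. The random signs remove the cross terms, so
\[
\E\|X\|_F^2=Jd^2,\qquad \E\|X-X'\|_F^2\le J(d^2-\tau^2).
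\]
Let $\kappa_k(X)$ be the tensor of $k$-th joint cumulants of the entries of $X$. Theorem 2.2 of \citet{sw}, summed over the entries of $X$, states that every estimator of degree less than $t$ satisfies
\[
\E\|\tilde X-X\|_F^2\ge\E\|X\|_F^2-\sum_{k=1}^t\frac{\|\kappa_k(X)\|_F^2}{(k-1)!}.
\]
The moment--cumulant formula writes $\kappa_k(V)$ as a sum, over partitions $\pi$ of $\{1,\dots,k\}$, of outer products of moment tensors. The coefficients are $\pm(|\pi|-1)!$, and their absolute values add up to at most $k^k$. So (\ref{moments}) gives $\|\kappa_k(V)\|_F\le k^k\theta^{k/2}$.

Cumulants add over independent summands. Hence $\|\kappa_k(X)\|_F\le J(k/2t)^k\le J2^{-k}$ for $k\le t$, and the sum above is at most $J^2/3$. The average excess risk is therefore at least
\[
J\tau^2-J^2/3\ge\tfrac23J\tau^2=\tfrac23\Lambda\tau,
\]
and some realization of $X$ attains at least this value. If all $L_i=1$, then $u_i=v_i$ and $d=\tau$, so $X=X'\in\Theta(\Lambda)$. \qed

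\subsection{Proof of Proposition \ref{prop:tf}}

\paragraph{The cover.}
Write $D=D^{(k+1)}$. For $m\le n$, divide $\{1,\dots,n\}$ into $m$ intervals of length at most $2n/m$. Let $P$ project onto the vectors that are polynomial of degree at most $k$ on each interval. Its rank is at most $(k+1)m$.

For each row $j$ of $D$ supported within one interval, let $\phi_j(x)=\binom{x-j-1}{k}$ at the points $x\ge j+k+1$ of that interval, and let $\phi_j(x)=0$ elsewhere. With the sign convention of forward differences, the discrete Taylor formula shows that $u-\sum_j(Du)_j\phi_j$ lies in the range of $P$. Also $\|\phi_j\|\le(2n/m)^{k+1/2}$. Putting $w_j=c(I-P)\phi_j$, we obtain
\begin{equation}\label{tfbound}
h_K(x)\le\|Px\|+\max_j|\ip{w_j}x|,\qquad \|w_j\|\le CB\,m^{-k-1/2}.
\end{equation}
If $r=n^{1/4}$, use the cover of the ball. Otherwise take $m=\lceil r^4\rceil$, so that $\|w_j\|\le Cr$. Form the two covers of Section~\ref{sec:toy}, for the unit ball of the range of $P$ and for the vectors $w_j$. Twice their direct sum is a $(Cr,Cr^2)$-cover.

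\paragraph{The admissible pair.}
Let $s=\lfloor c_0r^2\rfloor$ for a small constant $c_0=c_0(k)<1$. If $s=0$, take $v$ to be a constant unit vector.

Otherwise $B\ge r^{4k+3}$. Choose $s^2$ disjoint intervals of length $\ell=\lfloor n/s^2\rfloor\ge k+1$, and let $h=\lfloor\ell/(k+1)\rfloor$. The $(k+1)$-fold convolution of the indicator of $h$ consecutive points fits in such an interval. Its entries add up to $h^{k+1}$, so its norm is at least $h^{k+1}/\sqrt\ell$. Its differences of order $k+1$ have $\ell_1$ norm at most $2^{k+1}$. Normalizing and translating it gives $s^2$ orthonormal vectors $b$ with $\|Db\|_1\le C\ell^{-k-1/2}$.

Divide these vectors into $s$ groups of $s$. From each group, independently, choose one vector uniformly and give it a random sign. Let $v$ be their sum divided by $\sqrt s$. Then $\|v\|=1$, and for small $c_0$,
\[
\|Dv\|_1\le Cs^{2k+3/2}n^{-k-1/2}\le c.
\]
So $v\in K$ and $h_K(v)=1$. Moreover, $s|\ip v{v'}|$ is bounded by a binomial variable with parameters $(s,1/s)$, whose $t$-th moment is at most $t^t$. Hence $(1,t/s)$ is admissible.

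For the lasso, use the covers of Section~\ref{sec:toy}, and the same law with $s=\lfloor r^2\rfloor$ and coordinate vectors in place of the $b$. \qed

\paragraph{The last column of Table~\ref{tab}.}
For vectors in the unit ball, $\|u_1\circ\cdots\circ u_p-u_1'\circ\cdots\circ u_p'\|_F^2\le p\sum_i\|u_i-u_i'\|^2$. The Sudakov--Fernique inequality therefore gives $\E\|Z\|_\A\le\sqrt p\sum_i\E h_{K_i}(g_i)$, with $g_i$ standard Gaussian vectors. The term $\E h_K(g)$ is at most $\sqrt n$ without a penalty, and at most $Cc\sqrt{\log n}$ for the lasso. For the fused lasso and trend filtering, (\ref{tfbound}) with $m=\lceil B^{1/(k+1)}\rceil$ bounds it by $CB^{1/(2k+2)}\sqrt{\log n}$.

\end{document}
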